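\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amsmath,amssymb,algorithm,algorithmic}
\usepackage[square]{natbib}
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\WW}{\mathcal W}
\newcommand{\UU}{\mathcal U}
\newcommand{\CC}{\mathcal C}
\newcommand{\MM}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\DD}{\mathcal D}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mmse}{mmse}

\title{Clustering Features with Fewer Samples than Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study linear regression when the $d$ coefficients take at most $Q$ unknown values. Projected gradient is known to recover all such vectors, up to the noise level, from order $d\log Q$ random samples. For fixed $Q$ and designs with independent entries, we obtain a guarantee of the same form in polynomial time from $(1-\epsilon_Q)d$ samples, where $\epsilon_Q>0$. A single draw of the design works for all clustered vectors and all noise vectors. The noise is amplified by a factor $e^{O(Q^4)}$ independent of $d$, and the exponent $4$ is optimal under a hardness conjecture for single-index models. When the partition is fixed before the design is drawn, a second algorithm converges linearly as soon as $n/d$ exceeds a threshold $\delta_Q=1-(2+o(1))\log Q/Q^2$, with no assumption on group sizes or on the gaps between values.
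\end{abstract}

\maketitle

\section{Introduction}
Tying together the coefficients of a linear model makes it easier to interpret, since features with the same weight form a group. A vector in $\R^d$ with $Q$ distinct values has only $Q$ continuous parameters, so one may also hope to estimate it from $n<d$ samples.

\citet{Roulet15} analyzed projected gradient for this problem, with projections computed by k-means (see also \citep{Roulet17}). Their iterates converge linearly to within the noise level, simultaneously for all clustered vectors and all noise vectors, when $n$ is of order $d\log Q$. Least squares followed by k-means gives a similar bound once $n/d$ exceeds one. The real question is therefore what can be done when the design has a large kernel.

Several methods apply there, with weaker guarantees. Box relaxations recover a fixed binary vector from about $d/2$ samples \citep{MR11} and extend to known alphabets \citep{Keiper17}. They cannot recover all binary vectors for any $n<d$, as they fail on the signs of a kernel vector. Lattice reduction recovers rational vectors from very few samples, but with exponentially small noise \citep{GZ18}. Approximate message passing (AMP) \citep{DMM09} tolerates constant noise and can learn the law of the coefficients \citep{Ma16}. Its standard analysis \citep{BM11} concerns a signal independent of the design, at a fixed scale, over a bounded number of iterations.

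First, we give a spectral algorithm that keeps the uniform guarantee of \citet{Roulet15} with $n=(1-\epsilon_Q)d$. To our knowledge this is new even for $Q=2$. The saving $\epsilon_Q$ is very small and the noise amplification $e^{O(Q^4)}$ is very large. We show that, conditionally on a hardness conjecture, no polynomial time method has amplification $e^{o(Q^4)}$ when $n/d$ stays below one.

We then show that much more can be saved when the partition does not depend on the design. Alternating projected gradient with AMP, we obtain linear convergence above an explicit threshold $\delta_Q<1$, with an explicit noise constant. Finally, we compute the asymptotics of this threshold.

Both algorithms differ from plain projected gradient. We also need designs with independent entries, whereas \citet{Roulet15} only need independent isotropic sub-Gaussian rows.

\section{Regression with clustered features}\label{sec:model}
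We observe $X\in\R^{n\times d}$ and
\[
y=Xw^*+\eta,\qquad w^*\in\WW,
\]
where $\WW$ is the set of vectors with at most $Q$ distinct coefficients. The Euclidean projection on $\WW$, written k-means$(u,Q)$, is computed exactly in $O(d^2Q)$ operations \citep{Bellman73}. The guarantee we improve \citep[Section 4.2]{Roulet15} has the form
\begin{equation}\label{eq:old}
\|w_t-w^*\|\le 2^{-t}\|w^*\|+C\,\frac{\|\eta\|}{\sqrt n}\quad\text{for all } w^*\in\WW,\ \eta\in\R^n,\ t\ge0,
\end{equation}
and holds with high probability when $n\ge Cd\log Q$.

The entries of $X$ are i.i.d., with a fixed symmetric sub-Gaussian law of variance one. We fix $Q\ge2$ and let $d\to\infty$ with $n/d\to\delta\in(0,\infty)$. ``With high probability'' means with probability tending to one.

We set $A=X/\sqrt n$ and $\bar y=y/\sqrt n$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_d=\|x\|/\sqrt d$, and $x_S$ for the vector $x$ set to zero outside $S$. Throughout, $Z$ is a standard normal variable, with density $\phi$. Costs are counted in real arithmetic, a symmetric eigendecomposition costing $O(d^3)$.

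\section{Spectral algorithm}
The data determine $w^*$ up to noise and up to a vector $h$ in the approximate kernel of $X$. When this kernel has a small enough dimension, all its elements have nearly Gaussian histograms. A Gaussian histogram has unbounded support, so some coefficients of $w^*+h$ must be far from every value of $w^*$. On these coordinates $h$ is unusually large, which an eigenvector computation detects. Computing second moments within slices of a response goes back to sliced average variance estimation \citep{CW91}. The difficulty here is that $w^*$ may depend arbitrarily on $X$.

\subsection{Spectral descent}
Set
\[
m=100\,Q^4,\qquad \lambda=e^{-2m},\qquad N=\lceil 3m\log(16Q^2)\rceil .
\]
Let $K$ be the span of the eigenvectors of $A^TA$ with eigenvalue less than $(\lambda^2/4)^2$, and let $\rho(u)=\min_{w\in\WW}\|u-w\|_d$. The \emph{children} of a vector $u$ with $\rho(u)>0$ are the vectors $u\pm a\,g/\sqrt m$, where
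\begin{itemize}
\item $a=2^{l-1}\rho(u)$ for an integer $0\le l\le\log_2(8Q^2)$;
\item $S=\{i:ja\le u_i<(j+1)a\}$, with $j\in\Z$, is a bin such that $|S|\ge e^{-m}d$;
\item $g$ is one of the $m$ leading eigenvectors of the quadratic form $q_S(h)=\frac1{|S|}\sum_{i\in S}h_i^2$ on $K$.
\end{itemize}
The eigenvectors are orthonormal for $\|\cdot\|_d$, and we take all of them if $\dim K<m$.

\begin{algorithm}[ht]
\caption{Spectral descent}\label{algo:spec}
\begin{algorithmic}
\REQUIRE $X,y,Q$
\STATE $u_0=\operatorname{argmin}_{u\in K^\perp}\|Au-\bar y\|$
\FOR{$t=0,1,\ldots$}
\STATE Output $w_t=\text{k-means}(u_t,Q)$
\STATE Let $u_{t+1}$ minimize $\rho$ over $u_t$ and its descendants up to generation $N$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence}
Let $\DD(x)$ be the quadratic Wasserstein distance between $\mathcal N(0,1)$ and the empirical law of the coefficients of $x$. It is $1$-Lipschitz for $\|\cdot\|_d$. We call $h\neq0$ \emph{$\lambda$-Gaussian} if $\DD(h/\|h\|_d)\le\lambda$, and use the following deterministic condition:
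\begin{equation}\label{eq:G}
\text{every } h \text{ with } \|Ah\|<\tfrac{\lambda^2}{4}\|h\| \text{ is $\lambda$-Gaussian.}
\end{equation}
Under \eqref{eq:G}, every $h\in K$ with $\|h\|_d=1$ satisfies
\begin{equation}\label{eq:lip}
\big|\,\|f(h)\|_d-\|f(Z)\|_{L^2}\big|\le\lambda
\end{equation}
for each $1$-Lipschitz function $f$ applied coordinatewise.

Since $AK$ and $AK^\perp$ are orthogonal, $u_0=P_{K^\perp}w^*+e$ with $\|e\|\le4\lambda^{-2}\|\eta\|/\sqrt n$. Every vector visited by the algorithm thus has the form
\begin{equation}\label{eq:u}
u=w^*+e+h,\qquad h\in K,\qquad s(u):=\|h\|_d .
\end{equation}
We first show that $\rho$ tracks the unknown error $s$, and that some child reduces it.

\begin{proposition}\label{prop:step}
Assume \eqref{eq:G}. Let $u$ be as in \eqref{eq:u} and $s=s(u)$. Then
\begin{equation}\label{eq:rho}
\frac{s}{3Q^2}-\|e\|_d\le\rho(u)\le s+\|e\|_d .
\end{equation}
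If $\|e\|_d<\lambda s$, then $s/(4Q^2)\le\rho(u)\le2s$ and some child $u'$ satisfies $s(u')^2\le(1-\frac3{4m})s^2$.
\end{proposition}

\begin{proof}
The upper bound in \eqref{eq:rho} holds because $w^*\in\WW$. For $w\in\WW$, the vector $w-w^*$ has at most $Q^2$ values. A set $D$ of at most $Q^2$ points satisfies $\mathbb P(\dist(Z,D)\le1/(2Q^2))\le0.4$, so $\|\dist(Z,D)\|_{L^2}\ge0.38/Q^2$. With \eqref{eq:lip} this gives the lower bound.

Now assume $\|e\|_d<\lambda s$. Then \eqref{eq:rho} gives $s/(4Q^2)\le\rho(u)\le2s$, so one of the widths $a$ lies in $(s/2,s]$. We fix this width.

\emph{A bin on which $h$ is large.}
Let $V$ be the set of values of $w^*$. The set $(V-V)/s$ has at most $\binom Q2$ positive elements, so it misses an interval $(b,b+27)$ with $0\le b\le27\binom Q2$. The vector $\tilde h=(u-w^*)/s$ satisfies $\DD(\tilde h)\le2\lambda$. Apply Markov's inequality in an optimal coupling, on the event $Z\in[b+13,b+14]$. Since $b+14\le13.5\,Q^2$, the proportion of indices with $\tilde h_i\in[b+12,b+15]$ is at least
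\[
\phi(b+14)-4\lambda^2\ge e^{-92Q^4}-4\lambda^2\ge7Qe^{-m}.
\]
For these indices $\dist(u_i,V)\ge12s$, and the $u_i$ lie in $Q$ intervals of length $3s$, hence in at most $7Q$ bins. One of these bins, $S$, has $|S|\ge e^{-m}d$. As $a\le s$, \emph{every} $i\in S$ satisfies $\dist(u_i,V)\ge11s$, hence $|\tilde h_i|\ge11$. Therefore
\begin{equation}\label{eq:large}
q_S(h/s)^{1/2}\ge11-e^{m/2}\lambda\ge10 .
\end{equation}

\emph{Few directions are large on this bin.}
Let $g^j$ be the selected eigenvectors of $q_S$, with eigenvalues $\mu_j$, and let $x_i=(g^j_i)_j$. Take a $1/2$-net $\Theta$ of the unit sphere in the space of the $x_i$, with $|\Theta|\le5^m$. Then
\[
\|x_i\|\le6\sqrt m+2\max_{\theta\in\Theta}\big(|\langle\theta,x_i\rangle|-3\sqrt m\big)_+ .
\]
Each vector $\sum_j\theta_jg^j$ satisfies \eqref{eq:lip}, and $\E(|Z|-T)_+^2\le e^{-T^2/2}$ for $T\geq 0$. Hence
\[
\frac1{|S|}\sum_{i\in S}\max_{\theta\in\Theta}\big(|\langle\theta,x_i\rangle|-3\sqrt m\big)_+^2\le e^m5^m(e^{-9m/4}+\lambda)^2\le\frac14 .
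\]
It follows that $\sum_j\mu_j=\frac1{|S|}\sum_{i\in S}\|x_i\|^2\le(6\sqrt m+1)^2\le49m$. In particular, all remaining eigenvalues are at most $49$.

Let $c_j$ be the coordinate of $h/s$ along $g^j$. By \eqref{eq:large}, $100\le49m\max_jc_j^2+49$, so some $|c_j|$ is at least $1/\sqrt m$. With the right sign, the corresponding child has
\[
s(u')^2\le s^2-\frac{2as-a^2}{m}\le\Big(1-\frac3{4m}\Big)s^2 .\qedhere
\]
\end{proof}

Iterating this step gives the convergence bound.

\begin{proposition}\label{prop:conv}
If $X$ satisfies \eqref{eq:G}, then for all $w^*\in\WW$, $\eta\in\R^n$ and $t\ge0$, Algorithm~\ref{algo:spec} satisfies
\begin{equation}\label{eq:main}
\|w_t-w^*\|\le6Q^2\,2^{-t}\|w^*\|+52\,Q^2e^{600Q^4}\,\frac{\|\eta\|}{\sqrt n}.
\end{equation}
\end{proposition}

\begin{proof}
Starting from $u_t$, follow the children given by Proposition~\ref{prop:step} for at most $N$ generations. If we meet a vector with $\lambda s\le\|e\|_d$, it has $\rho\le2\|e\|_d/\lambda$. Otherwise the last vector $u$ satisfies
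\[
\rho(u)\le2s(u)\le2e^{-3N/(8m)}s(u_t)\le\frac{s(u_t)}{8Q^2}\le\frac{\rho(u_t)}2 .
\]
Thus $\rho(u_{t+1})\le\max\{\rho(u_t)/2,\,2\|e\|_d/\lambda\}$. Since $\rho(u_0)\le\|w^*\|_d+\|e\|_d$, we get
\[
\rho(u_t)\le2^{-t}\|w^*\|_d+2\|e\|_d/\lambda .
\]
As $w_t$ is a point of $\WW$ nearest to $u_t$, \eqref{eq:rho} yields
\[
\|w_t-w^*\|_d\le2\|u_t-w^*\|_d\le6Q^2\big(\rho(u_t)+\|e\|_d\big)+2\|e\|_d\le6Q^22^{-t}\|w^*\|_d+\frac{13Q^2}{\lambda}\|e\|_d .
\]
The bound on $\|e\|$ concludes.
\end{proof}

It remains to check \eqref{eq:G} on random designs. For a closed subset $\Omega$ of the unit sphere and $g\sim\mathcal N(0,I_d)$, let $\mathcal E=\sqrt n-\E\max_{h\in\Omega}\langle g,h\rangle$. If $\liminf\mathcal E/\sqrt n>0$, then for each fixed $\epsilon>0$, with high probability,
\begin{equation}\label{eq:OT}
\min_{h\in\Omega}\|Xh\|\ge(1-\epsilon)\,\mathcal E .
\end{equation}
This is due to \citet{Gordon88} for Gaussian entries, and to \citet[Theorem II]{OT18} for the designs of Section~\ref{sec:model}. It gives our main result.

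\begin{proposition}\label{prop:main}
Let $\epsilon_Q=\lambda^2/2=\frac12e^{-400Q^4}$ and $\delta\ge1-\epsilon_Q$. With high probability $X$ satisfies \eqref{eq:G}, so that \eqref{eq:main} holds simultaneously for all $w^*\in\WW$, $\eta\in\R^n$ and $t\ge0$.
\end{proposition}

\begin{proof}
Let $\Omega$ be the set of unit vectors $h$ with $\DD(\sqrt d\,h)\ge\lambda$. For $h\in\Omega$ we have $\|g-\sqrt d\,h\|_d\ge\lambda-\DD(g)$, so
\[
\frac{2\langle g,h\rangle}{\sqrt d}=\|g\|_d^2+1-\|g-\sqrt d\,h\|_d^2\le\|g\|_d^2+1-\lambda^2+2\lambda\DD(g).
\]
Since $\E\,\DD(g)\to0$,
\[
\liminf\frac{\mathcal E}{\sqrt n}\ge1-\frac{1-\lambda^2/2}{\sqrt\delta}\ge1-\sqrt{1-\lambda^2/2}>\frac{\lambda^2}4 ,
\]
and \eqref{eq:OT} gives \eqref{eq:G}.
\end{proof}

After $\lceil\log_2(6Q^2)\rceil$ extra iterations we thus obtain \eqref{eq:old}, with a constant depending only on $Q$, for designs whose kernel has dimension proportional to $d$.

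\subsection{Complexity}
A vector has $e^{O(m)}$ children, so an iteration costs $e^{O(Q^8\log Q)}d^3$ operations. The degree in $d$ does not depend on $Q$.

The exponent $4$ in \eqref{eq:main} comes from looking $O(Q^2)$ standard deviations into the Gaussian tail. The next result, proved in Appendix~\ref{app:coupling}, shows that the first two conditional moments can be uninformative up to that depth.

\begin{proposition}\label{prop:coupling}
There is an absolute constant $c>0$ such that, for all large $Q$, there are a set $V$ of at most $Q$ reals and a random pair $(Z,U)$, with $Z$ standard normal, satisfying
\[
\E[Z\mid U]=0,\qquad\E[Z^2\mid U]=1,\qquad\E\dist(U-Z,V)^2\le e^{-4cQ^4}.
\]
\end{proposition}

This pair defines a noisy single-index model. Let $\tau=e^{-2cQ^4}$ and let $\theta$ be uniform on the unit sphere of $\R^k$. For $i\le d$, draw $\xi_i\sim\mathcal N(0,I_k)$ and set $Z_i=\sqrt{1-\tau^2}\langle\xi_i,\theta\rangle+\tau Z_i'$, with $Z'_i$ an independent standard normal variable. Then draw $U_i$ from the law of $U$ given $Z=Z_i$. The \emph{detection problem} is to distinguish the pairs $(\xi_i,U_i)$ from pairs with the same marginals and independent components.

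The first two conditional moments of $\langle\xi_i,\theta\rangle$ given $U_i$ are $0$ and $1$, so the model has generative exponent at least three in the sense of \citet{Damian24}. They show that low-degree polynomials and statistical query algorithms then need $k^{3/2-o(1)}$ samples. For noisy models of this kind, it is conjectured that no polynomial time test succeeds with $O(k)$ samples. The following reduction is in the spirit of continuous learning with errors \citep{Bruna21}.

\begin{proposition}\label{prop:hard}
Let $Q$ be large, $1/2\le\delta<1$ and $X$ Gaussian. Suppose that a polynomial time algorithm satisfies, with high probability,
\[
\|\hat w-w^*\|\le\frac{\|w^*\|}{d}+e^{cQ^4}\frac{\|\eta\|}{\sqrt n}\qquad\text{for all }w^*\in\WW,\ \eta\in\R^n .
\]
Then the detection problem in dimension $k=d-n$ can be solved in polynomial time from $d=O(k)$ samples, with vanishing error probability.
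\end{proposition}

\begin{proof}
Let $\Xi$ have rows $\xi_i$, let $L$ be its range and let $u=(U_i)_i$. Draw a Gaussian matrix $X_0$, then an orthogonal matrix $O$ uniformly among those mapping $L$ onto $\ker X_0$. As $L$ is uniformly distributed, $X=X_0O$ is Gaussian, with kernel $L$. Run the algorithm on $y=Xu$ and round its output to a nearest $\tilde w\in V^d$. Declare dependence if
\[
\dist(u-\tilde w,L)<Q^{-3}\|u-\tilde w\| .
\]

Under the single-index model, $u=\Xi\theta+w^*+e$ with $w^*\in V^d$. With high probability $\|e\|_d\le3\tau$ and $\|A\|\le3$. Since $y=Xw^*+Xe$, we get $\|\tilde w-w^*\|_d\le18e^{-cQ^4}+o(1)$. As $\|\Xi\theta\|_d\to1$, the test declares dependence.

Under independence, $L$ is independent of $u$. For a fixed $\tilde w$, the probability of declaring dependence is at most
\[
\mathbb P\big(\mathrm{Beta}(n/2,k/2)<Q^{-6}\big)\le(d/n)^{n/2}(d/k)^{k/2}Q^{-3n}\le2^{d/2}Q^{-3n},
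\]
by the Chernoff bound. A union bound over the $Q^d$ elements of $V^d$ concludes.
\end{proof}

Under the conjecture, the best noise amplification in polynomial time is therefore $e^{\Theta(Q^4)}$ for $1-\epsilon_Q\le\delta<1$. We make no optimality claim for $\epsilon_Q$ itself.

\section{Projected gradient with partition refinement}
We now fix a partition of the features into at most $Q$ groups, unknown to the algorithm but independent of $X$. Let $\UU_*$ be the subspace of vectors constant on its groups. The noise is $\mathcal N(0,\sigma^2I_n)$ with $\sigma$ unknown, so that $\bar y=Aw^*+\sigma\xi$ with $\xi\sim\mathcal N(0,I_n/n)$ independent of $X$. For $B$ independent of $Z$, let $\mmse(B)=\E(B-\E[B\mid B+Z])^2$, and define
\[
\delta_Q=\sup\{\mmse(B):B\text{ takes at most }Q\text{ values}\},\qquad
\nu=\sqrt{\frac{\delta_Q}{\delta-\delta_Q}} .
\]
We assume $\delta>\delta_Q$. These two quantities are the ones suggested by the link between AMP and minimax denoising \citep{DMM11,DJM13}. Our contribution is to reach them with linear convergence at fixed $d$, when group sizes and gaps between values lie on arbitrarily different scales.

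Let $\CC_k$ be the set of vectors that differ from an element of $\UU_*$ in at most $k$ coordinates. Apply \citep[Theorem 5.39]{Vers12} to the matrix $[A,\xi]$, with a union bound over supports as in \citep[Proposition 4.2]{Roulet15}. For each $\alpha>0$ this gives $\theta(\alpha)\in(0,1)$ such that, with high probability,
\begin{equation}\label{eq:rip}
|\langle Au+s\xi,Au'+s'\xi\rangle-\langle u,u'\rangle-ss'|\le\alpha\,\|(u,s)\|\,\|(u',s')\|
\end{equation}
for all $u,u'\in\CC_{\theta(\alpha)d}$ and $s,s'\in\R$. With high probability, we also have $\|\xi\|\le2$ and $\|A\|\le C_0$ for a constant $C_0$.

\subsection{Estimation at one scale}
Given $r\in\R^n$ and functions $g_i\in C_c^\infty(\R)$ applied coordinatewise, AMP starts from $x^0=0$, $z^0=r$ and iterates
\begin{equation}\label{eq:amp}
\begin{gathered}
u^i=x^i+A^Tz^i,\qquad x^{i+1}=u^i+\frac{g_i(\sqrt n\,u^i)}{\sqrt n},\\
z^{i+1}=r-Ax^{i+1}+\frac{z^i}n\sum_{l=1}^d\big(1+g_i'(\sqrt n\,u^i_l)\big).
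\end{gathered}
\end{equation}
We use the state evolution theorem in the following form. Let $r=Ab+s\xi$ with $s>0$, where $\sqrt n\,b$ is deterministic, has uniformly bounded coefficients, and has an empirical law converging to that of $B\not\equiv0$. Then, for fixed $i$, both $\|z^i\|^2$ and $s^2+\|x^i-b\|^2$ converge in probability to $\tau_i^2$, where
\begin{equation}\label{eq:se}
\tau_0^2=s^2+\lim\|b\|^2,\qquad\tau_{i+1}^2=s^2+\frac1\delta\,\E\big(\tau_iZ+g_i(B+\tau_iZ)\big)^2 .
\end{equation}
This is \citep[Theorems 1 and 2]{BM11} for Gaussian entries. It extends to our designs by the universality theorem of \citet{WZF24} for rectangular matrices. Their nondegeneracy condition holds because $B\not\equiv0$ and no map $x\mapsto x+g_i(x)$ is constant.

We choose $g_i$ greedily in a finite set $\FF$, so as to minimize $\|z^{i+1}\|$.

\begin{proposition}\label{prop:amp}
For each $\epsilon>0$ there are $\FF$, $T$ and $\zeta>0$ such that, for every fixed $M$, the following holds with high probability. Whenever $b\in\UU_*$, $\|b\|\le2$, $\|b\|_\infty\le M/\sqrt n$, $s\in[0,2]$ and $\|r-Ab-s\xi\|\le\zeta$, the greedy iterates satisfy
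\[
\|x^T-b\|\le\nu s+\epsilon,\qquad\Big|\,\|z^T\|-\sqrt{s^2+\|x^T-b\|^2}\,\Big|\le\epsilon .
\]
\end{proposition}

\begin{proof}
Let $\kappa=\delta_Q/\delta<1$ and $\gamma\in(0,1)$. Consider pairs formed by a law of $B$ with at most $Q$ atoms and $\E B^2\le5\delta$, and a number $\tau\ge0$ with $\tau^2\le8/(1-\kappa)$. They form a compact set, using weak convergence for the laws. For each pair, some $g\in C_c^\infty$ satisfies
\begin{equation}\label{eq:risk}
\delta^{-1}\,\E\big(\tau Z+g(B+\tau Z)\big)^2<\kappa\tau^2+\gamma .
\end{equation}
Indeed, take $g=0$ if $\tau=0$, and otherwise approximate $x\mapsto\E[B\mid B+\tau Z=x]-x$ in $L^2$. The left side of \eqref{eq:risk} is continuous in the pair, so a finite set $\FF$ serves all pairs. This set does not depend on $M$.

Fix $T$ and a sequence in $\FF^T$. Define $\tau_i$ by \eqref{eq:se}, using the empirical law of $\sqrt n\,b$ and $\tau_0^2=s^2+\|b\|^2$. When $\|A\|\le C_0$, the iterates \eqref{eq:amp} are bounded and Lipschitz in $r$ on bounded sets, with constants independent of $d$.

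Along any subsequence on which the group proportions converge, parametrize $(\sqrt n\,b,s)$ by $[-M,M]^Q\times[0,2]$. State evolution holds on a dense subset, and both sides are equicontinuous in these parameters. It therefore holds uniformly in $(b,s)$. Using the Lipschitz bound on $\{\|r\|\le2C_0+5\}$, we find $\zeta>0$ independent of $M$ such that, with high probability,
\[
\big|\|z^i\|^2-\tau_i^2\big|\le\gamma,\qquad\big|s^2+\|x^i-b\|^2-\tau_i^2\big|\le\gamma
\]
for all $i\le T$, all admissible $(b,s,r)$ and all sequences in $\FF^T$.

Along the greedy sequence, \eqref{eq:risk} then gives $\tau_{i+1}^2\le s^2+\kappa\tau_i^2+3\gamma$, which preserves the bound $\tau_i^2\le8/(1-\kappa)$. Hence $\tau_T^2\le(s^2+3\gamma)/(1-\kappa)+8\kappa^T$. As $\nu^2=\kappa/(1-\kappa)$, it suffices to take $\gamma$ small and $T$ large.
\end{proof}

We will apply AMP to the error of an earlier estimate. This error contains a sparse part that depends on $X$, which we remove by thresholding.

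\begin{proposition}\label{prop:scale}
For each $\epsilon>0$ there are $\theta'(\epsilon)>0$ and a procedure $\mathrm{Estimate}_\epsilon$, using a bounded number of products by $A$ and $A^T$, such that the following holds with high probability. For all $e\in\CC_{\theta'(\epsilon)d}$ and $s\ge0$, its output $(\hat e,\hat\tau)$ on $r=Ae+s\xi$ satisfies
\[
\|\hat e-e\|\le\nu s+\epsilon\|r\|,\qquad\Big|\hat\tau-\sqrt{s^2+\|\hat e-e\|^2}\Big|\le\epsilon\|r\| .
\]
\end{proposition}

\begin{proof}
Take $\FF,T,\zeta$ from Proposition~\ref{prop:amp} for $\epsilon/2$, and set
\[
\alpha=\min\Big\{\frac1{20},\frac\epsilon{16},\frac\zeta{8C_0}\Big\},\quad L=\lceil\alpha^{-2}\rceil,\quad\theta'=\frac{\theta(\alpha)}{(4Q+3)^L},\quad k_i=(4Q+3)^i\lfloor\theta'd\rfloor .
\]
If $r=0$, then $(e,s)=0$ by \eqref{eq:rip} and we return zero. Otherwise rescale so that $\|r\|=1$, which gives $\|(e,s)\|\le3/2$. Let $h=A^Tr$. By \eqref{eq:rip}, $\|(h-e)_S\|\le2\alpha$ whenever $|S|\le k_L$.

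Let $S_i$ index the $k_i$ largest coefficients of $h$ in magnitude. Since $\|h_{S_L}\|\le2$, we can pick $i<L$ with $\|h_{S_{i+1}\setminus S_i}\|\le2\alpha$. The vector $e'=e-h_{S_i}=(e-h)+h_{S_i^c}$ then satisfies
\begin{equation}\label{eq:flat}
\|e'_S\|\le4\alpha\quad\text{whenever }|S|\le(4Q+2)k_i .
\end{equation}
It coincides with some $u\in\UU_*$ outside a set $F$ with $|F|\le2k_i$. Let $b$ equal $u$ on the groups of size greater than $4k_i$, and zero on the others. Then $e'-b$ is supported on the union $S$ of $F$ and the small groups, to which \eqref{eq:flat} applies.

Each large group has more elements outside $F$ than inside. So $\|b_S\|=\|b_F\|=\|e'_{F'}\|\le4\alpha$ for some set $F'$ with $|F'|\le|F|$. Thus $\|e'-b\|\le8\alpha$. It follows that $\|b\|\le3/2+10\alpha\le2$, and that $\|b\|_\infty\le k_0^{-1/2}\le M/\sqrt n$ for a constant $M$.

Run the greedy iteration on $r-Ah_{S_i}=Ab+s\xi+A(e'-b)$, and return $\hat e=h_{S_i}+x^T$ and $\hat\tau=\|z^T\|$. Proposition~\ref{prop:amp} applies, and $\hat e-e$ differs from $x^T-b$ by at most $8\alpha\le\epsilon/2$.
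\end{proof}

\subsection{Refining the partition}
Fix $\epsilon\in(0,1)$, $\beta=1/50$, $J=\binom{Q+2}2$ and $\theta_{J+1}=\theta(1/4)$. For $j=J,\ldots,1$ define
\[
N_j=\Big\lceil\frac3{\theta_{j+1}}\Big\rceil,\quad\gamma_j=\frac\beta{4N_j^2},\quad\epsilon_j=\frac{\epsilon\gamma_j}{4(1+\nu)},\quad\theta_j=\frac{\min\{\theta_{j+1}/3,\theta'(\epsilon_j)\}}{(Q+1)^2},
\]
and let $m_j=\lfloor\theta_jd\rfloor$ for $j\le J+1$. The algorithm maintains a partition $\HH_j$, whose elements we call \emph{blocks} to distinguish them from the true groups. Let $\MM_j$ be the set of vectors that are constant on each block of $\HH_j$, up to $(Q+1)m_j$ exceptional coordinates per block.

\begin{algorithm}[ht]
\caption{Projected gradient with partition refinement}\label{algo:ref}
\begin{algorithmic}
\REQUIRE $X,y,Q,\epsilon,t$
\STATE Let $\HH_1$ consist of a single block
\FOR{$j=1,\ldots,J$}
\STATE Compute $x_j$ by $t+1$ steps $x\leftarrow\mathrm{Proj}_{\MM_j}(x+A^T(\bar y-Ax))$, starting from $0$
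\STATE Set $r_j=\bar y-Ax_j$ and $(\hat e_j,\hat\tau_j)=\mathrm{Estimate}_{\epsilon_j}(r_j)$
\STATE \textbf{if} $\hat\tau_j\ge\gamma_j\|r_j\|$ \textbf{then return} $x_j+\hat e_j$
\STATE Set $\Delta=\beta\|r_j\|/\sqrt d$. Among the grids $\Delta(\Z+l/N_j)$, $0\le l<N_j$, pick one with the fewest coefficients of $\hat e_j$ at distance less than $\Delta/(2N_j)$ from it
\STATE Form $\HH_{j+1}$ by splitting each block according to the grid cell containing $(\hat e_j)_i$
\ENDFOR
\RETURN the $x_j$ with the smallest $\|r_j\|$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence}
\begin{proposition}\label{prop:each}
Let $\delta>\delta_Q$ and $\epsilon\in(0,1)$. With high probability, simultaneously for all $w^*\in\UU_*$, $\sigma\ge0$ and $t\ge0$, the output of Algorithm~\ref{algo:ref} satisfies
\[
\|\hat w-w^*\|\le\max\big\{2^{-t}\|w^*\|,\ (\nu+\epsilon)\,\sigma\big\}.
\]
\end{proposition}

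\begin{proof}
We work on the event where \eqref{eq:rip} holds with $\alpha=1/4$ and Proposition~\ref{prop:scale} holds for $\epsilon_1,\ldots,\epsilon_J$. Write $e_j=w^*-x_j$ and $D_j=\dist(w^*,\MM_j)$.

\emph{Groups are almost never split.}
We construct increasing sets $E_j$, with $E_1=\emptyset$ and $|E_j|\le m_j$, such that for each group $G$ the set $G\setminus E_j$ lies in one block of $\HH_j$. Given $E_j$, at most $Q$ blocks meet its complement, so $\MM_j\subset\CC_{(Q+1)^2m_j}$. Proposition~\ref{prop:scale} thus applies to $r_j=Ae_j+\sigma\xi$. If the algorithm does not stop at stage $j$, it gives
\begin{equation}\label{eq:go}
\max\{\sigma,\|\hat e_j-e_j\|\}\le2\gamma_j\|r_j\| .
\end{equation}
At most $d/N_j$ coefficients of $\hat e_j$ are at distance less than $\Delta/(2N_j)$ from the grid. By \eqref{eq:go}, at most $d/N_j^2$ differ from those of $e_j$ by $\Delta/(2N_j)$ or more. On all other coordinates, $\hat e_j$ and $e_j$ fall in the same cell. Moreover, $e_j$ is constant on each group outside a set of size at most $(Q+1)^2m_j$ containing $E_j$. We take $E_{j+1}$ to be the union of these three sets, each of size at most $\theta_{j+1}d/3$.

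Rounding $\hat e_j$ to cell midpoints and adding $x_j$ gives an element of $\MM_{j+1}$. Hence
\begin{equation}\label{eq:gain}
D_{j+1}\le(\beta/2+2\gamma_j)\|r_j\|\le\beta\|r_j\| .
\end{equation}

\emph{Early stopping.}
If the algorithm stops at stage $j$, then $\gamma_j\|r_j\|\le\hat\tau_j\le(1+\nu)\sigma+2\epsilon_j\|r_j\|$. So $\|r_j\|\le2(1+\nu)\sigma/\gamma_j$, and the error is at most $\nu\sigma+\epsilon_j\|r_j\|\le(\nu+\epsilon)\sigma$. From now on we assume that all $J$ stages are completed.

\emph{Gradient steps.}
We follow the argument of \citet{BD09} and \citet{Roulet15}. Let $\bar w$ be a projection of $w^*$ on $\MM_j$. For an iterate $x$, let $x^+$ be the projection of $p=x+A^T(\bar y-Ax)$. Then $\|x^+-\bar w\|^2\le2\langle x^+-\bar w,p-\bar w\rangle$, and
\[
p-\bar w=(I-A^TA)(x-\bar w)+A^T\big(A(w^*-\bar w)+\sigma\xi\big).
\]
By \eqref{eq:rip}, $\|x^+-\bar w\|\le\frac12\|x-\bar w\|+\frac52(D_j+\sigma)$. Since $\|\bar w\|\le\|w^*\|$, we get
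\begin{equation}\label{eq:pg}
\|e_j\|\le2^{-t-1}\|w^*\|+6D_j+5\sigma .
\end{equation}

\emph{Some stage makes little progress.}
At stage $j$, call a group small if its size is at most $m_j$, and large if its size exceeds $2(Q+2)m_{j+1}$. The block of a large group $G$ in $\HH_j$ is the one containing $G\setminus E_j$, and likewise in $\HH_{j+1}$. Call stage $j$ \emph{quiet} if
\begin{itemize}
\item[(i)] every group is small or large;
\item[(ii)] large groups sharing a block in $\HH_j$ also share a block in $\HH_{j+1}$.
\end{itemize}
As $m_{j+1}\ge2(Q+2)m_j$, each group violates (i) at most twice. As the partitions are nested, each pair of groups violates (ii) at most once. Since $J=2Q+\binom Q2+1$, some stage $j$ is quiet.

At this stage, let $w'$ be a projection of $w^*$ on $\MM_{j+1}$. For a large group $G$, let $c_G$ be the constant value of $w'$ on the block of $G$. We have $w'=c_G$ on all but $(Q+2)m_{j+1}<|G|/2$ coordinates of $G$. Define $\tilde w$ as $c_G$ on each large group and as $w^*$ on the small groups. Then $\|\tilde w-w^*\|^2\le2D_{j+1}^2$. By (ii), $\tilde w$ is constant on each block of $\HH_j$ outside $E_j$ and the small groups, so $\tilde w\in\MM_j$. Therefore $D_j\le\sqrt2D_{j+1}$.

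Combining this with \eqref{eq:rip} and \eqref{eq:go}--\eqref{eq:pg},
\[
\|r_j\|\le1.12(\|e_j\|+\sigma)\le1.12\big(2^{-t-1}\|w^*\|+(6\sqrt2+3)\beta\|r_j\|\big),
\]
so $\|r_j\|\le0.76\cdot2^{-t}\|w^*\|$. The returned vector has no larger residual, and by \eqref{eq:rip} its error is at most $2/\sqrt3$ times the norm of its residual.
\end{proof}

Least squares needs $\delta>1$ and has error close to $\sigma\sqrt{d/(n-d)}$. Proposition~\ref{prop:each} replaces $d$ by $\delta_Qd$ in both statements. The size of the saving is given by the following result, proved in Appendix~\ref{app:fisher}.

\begin{proposition}\label{prop:delta}
For all $Q\geq 2$ we have $\delta_Q\le1-2/(\pi Q^2)$. As $Q\to\infty$, $1-\delta_Q\sim2\log Q/Q^2$.
\end{proposition}

\subsection{Implementation and complexity}
To project on $\MM_j$, we sort each block, find the window of the required length with the least variance, and replace its entries by their mean. This costs $O(d\log d)$. Algorithm~\ref{algo:ref} uses $(Q+1)(Q+2)t+O(1)$ products by $X$ or $X^T$, where the $O(1)$ term is independent of $d$ and $t$ but is not explicit.

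A final k-means step makes the output feasible and at most doubles the error. If $\sigma=0$ and $w^*$ has exactly $Q$ values, this step returns the true partition once $2^{2-t}\|w^*\|$ is below the smallest gap between values.

\section{Appendix}
\subsection{Matching two Gaussian moments}\label{app:coupling}
We prove Proposition~\ref{prop:coupling}. Call a continuous, rapidly decaying function $f$ \emph{$h$-balanced} if $\sum_{k\in\Z}(fH)(x+kh)=0$ for all $x$, for both $H(z)=z$ and $H(z)=z^2-1$. By Poisson summation, this holds if $\int fH=0$ and $\hat f$ has zeros of order at least three on $\Lambda_h=(2\pi/h)\Z\setminus\{0\}$.

\emph{Splitting $\phi$ between two lattices.}
Let $h$ be small, $h'=\sqrt2h$, and let $B_h$ be the uniform density on $[-h/2,h/2]$. Let $f_0=B_h^{*3}*B_{h'}^{*3}*B_\ell$, with $\ell$ chosen to make the variance one. This density is balanced for both $h$ and $h'$. It is supported in $[-2,2]$, is at most $1/3$, and is at least $1/4$ on $[-1,1]$. Define a real function $g$ by
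\[
\hat g(t)=(1-e^{ih't})^3\sum_{\omega\in\Lambda_h}p_\omega(t-\omega)\,\hat B_h(t-\omega)^4,
\]
where $p_\omega$ is the quadratic polynomial for which $\hat g-\hat\phi$ has a triple zero at $\omega$. The other terms of the sum vanish there to order four.

For $\omega=2\pi k/h$ we have $|1-e^{ih'\omega}|^{-1}=O(|k|)$, since $\sqrt2$ is badly approximable. The coefficients of $p_\omega$ are thus $O(|k|^5\omega^2e^{-\omega^2/2})$, and $\|\hat g\|_{L^1}\to0$ as $h\to0$. Also, $g$ is supported in $[-7h,7h]$. Fix $h$ small enough that $f_2=f_0/20+g$ is supported in $[-2,2]$ and satisfies $0\le f_2\le\phi/2$. Then $f_2$ is $h'$-balanced and $f_1=\phi-f_2$ is $h$-balanced.

Restricting $f_1$ and $f_2$ to cosets writes the law of $Z$ as a mixture of laws with mean $0$ and variance $1$. They are carried by $x+h\Z$ with $x\in[0,h)$, or by $(x+h'\Z)\cap[-2,2]$ with $x\in[0,h')$.

\emph{Keeping one distant atom per component.}
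On a coset of the first kind, let $a_k=f_1(x+kh)$. Choose $k_0\geq 1$, independent of $x$, such that
\[
\vartheta:=\sum_{|k|>k_0}k^2a_k\le\tfrac12\min(a_{-1},a_0,a_1).
\]
For $|k|>k_0$, let $\pi_k$ be the unit mass at $k$ minus the Lagrange interpolation weights at $-1,0,1$. It annihilates quadratic polynomials, and these weights are at most $k^2$ in magnitude. The measure $b=a-\sum_{|k|>k_0}a_k\pi_k$ is nonnegative, supported in $[-k_0,k_0]$, and at least $\vartheta$ at $-1,0,1$. Hence
\[
a=\sum_{|k|>k_0}a_k\,(\pi_k+k^2b/\vartheta)
\]
is a decomposition into nonnegative measures. After normalization, component $k$ still gives $Z$ mean $0$ and variance $1$. It is supported on the indices $\{k\}\cup[-k_0,k_0]$.

\emph{Choosing the labels.}
Every integer $k$ with $|k|\le r^2$ is a difference $i-j$ of elements of $R=\{0,1,\ldots,r\}\cup\{r,2r,\ldots,r^2\}$. On such a component set $U=x+ih$. On all other components, including those of $f_2$, set $U=x$. Since $U$ is a function of the component, $\E[Z\mid U]=0$ and $\E[Z^2\mid U]=1$. The set
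\[
V=h\big(R+\{-k_0,\ldots,k_0\}\big)\cup\big(h'\Z\cap[-3,3]\big)
\]
has $O(r)$ points, and $\dist(U-Z,V)\le(|Z|+1)\mathbf 1\{|Z|\ge r^2h\}$. Taking $r$ to be a small multiple of $Q$ concludes. \qed

\subsection{Asymptotics of the threshold}\label{app:fisher}
We prove Proposition~\ref{prop:delta}. Let $B$ have law $\mu$ and let $p=\mu*\phi$. Brown's identity states that $\mmse(B)=1-I$, where $I=\int p'^2/p$. \citet{BD26} bound $I$ from below through the R\'enyi entropy of $\mu$. Their bound $\Omega(R\sqrt{\log R})$ on the support size of least favorable priors on $[-R,R]$ corresponds to the order $\log Q/Q^2$, so we only claim the constant.

The first statement follows from $(Q\sqrt{2\pi})^{-1}\le\|p\|_\infty\le\frac12\int|p'|\le\sqrt I/2$.

\emph{Upper bound on $\inf I$.}
Discretizing the prior of \citet{Bickel81}, put mass $\mu_j=\frac2{Q+1}\sin^2\frac{\pi j}{Q+1}$ at $jh$ for $1\le j\le Q$, where $h^2=2\pi^2/\log(Q\log Q)$. Let $\Psi(z)=\sum_{k\ge0}\phi'(z-kh)$ for $z<0$, and $\Psi(z)=-\sum_{k\ge1}\phi'(z+kh)$ for $z\ge0$. Then
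\[
\phi'(z)=\Psi(z)-\Psi(z-h)+\varrho(z),\qquad\varrho(z)=\mathbf 1_{[0,h)}(z)\sum_{k\in\Z}\phi'(z+kh).
\]
Poisson summation gives $\|\varrho\|_\infty=O(h^{-2}e^{-2\pi^2/h^2})=O(1/Q)$. With $\underline\phi(z)=\min\{\phi(z),\phi(z+h)\}$, we have $p(x)\ge\sum_j\frac{\mu_j+\mu_{j-1}}2\underline\phi(x-jh)$. Summation by parts and the Cauchy--Schwarz inequality give
\[
\sqrt I\le\Big(\sum_{j=1}^{Q+1}\frac{2(\mu_j-\mu_{j-1})^2}{\mu_j+\mu_{j-1}}\Big)^{1/2}\Big(\int\frac{\Psi^2}{\underline\phi}\Big)^{1/2}+\Big(\int\frac{\varrho^2}\phi\Big)^{1/2}.
\]
The sum is at most $4\sum_j(\sqrt{\mu_j}-\sqrt{\mu_{j-1}})^2\le4\pi^2/Q^2$. Moreover $h\Psi\to\phi$ pointwise, with $h|\Psi(z)|\le C(1+|z|)\phi(z)$, so $h^2\int\Psi^2/\underline\phi\to1$. Hence $I\le(2+o(1))\log Q/Q^2$.

\emph{Lower bound.}
We may assume $I\le3\log Q/Q^2$. Fix $\beta\in(0,1)$, and set $\omega^2=2\beta\log Q$ and $\ell=2\pi Q/\omega$. Then $I=O(\ell^{-2})$, $\|p\|_\infty=O(\ell^{-1})$ and $e^{\omega^2}=o(\ell^2)$.

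Let $\chi:\R\to[0,1]$ be $O(1/\ell)$-Lipschitz, and let $\tilde\mu=\chi\mu$ and $g=\chi p$. The total mass of $\tilde\mu$ is $\int g+o(1)$. Both $\tilde\mu*\phi-g$ and $g'$ have squared $L^2$ norm $O(\ell^{-3})$. Hence the Fourier transforms of $\tilde\mu$ and $g$ differ by $o(\ell^{-1/2})$ in $L^2[-\omega,\omega]$. As $\tilde\mu$ has at most $Q$ atoms and the Fej\'er kernel is nonnegative,
\[
\frac\omega Q\,\tilde\mu(\R)^2\le\int_{-\omega}^\omega\Big(1-\frac{|t|}\omega\Big)|\hat{\tilde\mu}(t)|^2dt\le2\pi\int g^2+o(1/\ell).
\]
Rescale by setting $P(x)=\ell p(\ell x)$. We obtain $(\int\chi P)^2\le\int\chi^2P^2+o(1)$, uniformly over $\chi:\R\to[0,1]$ with a given Lipschitz constant.

Since $\|P\|_\infty$ and $\int P'^2$ are bounded, the functions $P$ are equicontinuous. By uniform approximation, the inequality extends to $\chi=\min(1,a/P)$ for any fixed $a\in(0,1)$. It then gives $\int\min(P,a)\le a+o(1)$. So $\psi=(\sqrt P-\sqrt a)_+$ is positive on a set of measure at most $1+o(1)$, and $\|\psi\|_{L^2}\ge1-\sqrt a-o(1)$. Wirtinger's inequality on each interval of this set yields
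\[
\frac{\ell^2I}4\ge\int\psi'^2\ge\pi^2(1-\sqrt a)^2-o(1).
\]
Letting $a\to0$ and $\beta\to1$ gives $I\ge(2-o(1))\log Q/Q^2$. \qed

\end{document}
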